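# A Quadratic Burn-in Threshold for the Strongly Convex Composition Problem, and Tightness of SC-SCSG for the Non-convex One

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the query complexities of SC-SCSG, the method of Liu, Liu, Hsieh and Tao for minimizing $\frac1n\sum_iF_i(\frac1n\sum_jG_j(x))$, can be lowered.

For smooth strongly convex objectives, let $\kappa$ be the condition number, $N$ the statistical sample size for the target accuracy, and $\Gamma$ the normalized initial gap. Suppose that $n\ge N\ge1$, that $\kappa$ and $\Gamma$ exceed an absolute constant, and that the dimensions are unrestricted. We prove that the optimal complexity of randomized algorithms is
$$\Theta\big(\sqrt\kappa\log\Gamma+N\log^2(2+\kappa^2/N)\big).$$
Hence the term $\kappa^4$ in the SC-SCSG bound $O((N+\kappa^4)\log\Gamma)$ can be lowered to $\kappa^2$ and no further. Without composition, $\sqrt\kappa$ suffices.

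For non-convex objectives, even $n$ and small $\varepsilon$, we prove that no constant choice of parameters improves the rate $\min\{\varepsilon^{-9/5},n^{4/5}/\varepsilon\}$ of SC-SCSG with its uniformly random output. Its mini-batch gain $b^{1/5}$ cannot be improved either, and ends at $b=\min\{n,1/\varepsilon\}^{2/3}$.

## 1 Introduction

This paper concerns the finite-sum composition problem
$$\min_{x\in\mathbb R^d}\ f(x)=F(G(x)),\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad G=\frac1n\sum_{j=1}^nG_j. \tag{1.1}$$
Policy evaluation, mean-variance optimization and nonlinear embedding all take this form. The difficulty is that substituting a sampled value of $G$ into $\nabla F$ gives a biased gradient.

Liu, Liu, Hsieh and Tao [1] control the bias with snapshots computed from random subsets. When $f$ is $\mu$-strongly convex and $n$ is large, their method SC-SCSG reaches $\mathbb E\|x-x^*\|^2\le\varepsilon$ in $O((N+\kappa^4)\log\Gamma)$ queries. Here
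$$\kappa=\frac L\mu,\qquad N=\frac{\sigma^2}{\mu^2\varepsilon},\qquad\Gamma=\frac{\Delta}{\mu\varepsilon}, \tag{1.2}$$
and $L$, $\sigma^2$, $\Delta$ bound the smoothness, variance and initial gap (Section 2). The term $N$ is statistical. The term $\kappa^4$ is a *burn-in*: it must be paid before the statistical term takes over. For non-convex $f$, with $\bar n=\min\{n,1/\varepsilon\}$ and mini-batch size $b$, they state the bound $O(\bar n^{4/5}/(b^{1/5}\varepsilon))$ for reaching $\mathbb E\|\nabla f(x)\|^2\le\varepsilon$.

| | Strongly convex, $n\ge N$ | Non-convex |
|---|---|---|
| SC-SCSG [1] | $O((N+\kappa^2\min\{n,\kappa^2\})\log\Gamma)$ | $O(\bar n^{4/5}/(b^{1/5}\varepsilon))$ |
| CIVR [6], one outer function | $O((n+\kappa\sqrt n)\log\Gamma)$ | $O(\bar n^{1/2}/\varepsilon)$ |
| No composition [8] | $O(\sqrt\kappa\log\Gamma+N)$ | |
| Algorithm 1 | $O(\sqrt\kappa\log\Gamma+N\log^2(2+\kappa^2/N))$ | |
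| Our lower bounds | the same order, for all algorithms | $\Omega((\bar n^{4/5}b^{-1/5}+\bar n^{2/3})/\varepsilon)$, for SC-SCSG |

*Table 1: Query complexities.*

We make three contributions.

- We give an accelerated method for the strongly convex problem. It tracks the inner function and removes the remaining bias by a short multilevel correction.
- We prove a matching lower bound for $n\ge N$. All components are smooth, and the algorithm may query any of them at any point, so the bound covers every form of variance reduction.
- We derive a necessary condition on each parameter of SC-SCSG in the non-convex case. Together they show that the exponents $4/5$, $9/5$ and $1/5$ belong to the method itself.

### 1.1 Results

**Convex function.** For $n\ge N\ge1$ and large enough $\kappa,\Gamma$, Theorem 3 determines the dimension-free complexity up to an absolute constant. Composition costs nothing extra once $N\ge\kappa^2$. For $\sqrt\kappa\le N\le\kappa^2$ it costs a factor of order $\log^2(2+\kappa^2/N)$. Thus the least burn-in in a bound of the form of [1] is $\Theta(\kappa^2)$ (Corollary 1).

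**Non-convex function.** For even $n$ and small $\varepsilon$, SC-SCSG with constant parameters and uniformly random output needs $\Omega(\bar n^{4/5}/\varepsilon)$ queries (Theorem 4 with $b=1$). This result concerns that method only.

**Mini-batch.** Under the same conditions, Theorem 4 matches the mini-batch bound of [1] for $b\le\bar n^{2/3}$ and shows that it cannot hold for $b\gg\bar n^{2/3}$.

### 1.2 Related work

Stochastic methods for composition began with Wang, Fang and Liu [2]. Lian, Wang and Liu [3] introduced variance reduction, and [1] combined it with the subsampled snapshots of Lei and Jordan [4]. Huo et al. [5] obtained the exponent $2/3$ with mini-batches.

The recursive method CIVR of Zhang and Xiao [6] is faster. Its strongly convex bound is at most $O((n+\kappa^2)\log\Gamma)$, which already suggests that a quadratic burn-in suffices. What we add is its necessity, together with the exact cost below the threshold. Zhang and Lan [7] obtain optimal rates in $\varepsilon$ when each layer is convex and the outer layer is monotone or the inner one affine. As in [1], we assume convexity only of $f$.

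Multilevel Monte Carlo [9] has been used to debias optimization methods in [10, 11, 12], and squared logarithms are familiar in its upper bounds. Our tracker is the recursion of [13, 14]. Levy [15] observed that this recursion benefits from slowly moving query points. Our outer scheme is Nesterov's [16], run in stages as in [8].

The convex lower bound starts from Nemirovski's function [17], with local smoothing [18] and random rotations [19, 20]. Its scaling is that of the ball-oracle bound in [21]. Peng, Tang and Jia [22] spread a weak signal over all components to obtain non-convex lower bounds under individual smoothness, and our sign tables play a similar role. Storing several messages at different amplitudes in one noisy signal is Cover's superposition coding [23]. Our task is to make this code depend on the location without letting outer gradients disclose it.

Section 2 fixes the setting. Sections 3 and 4 give the convex upper and lower bounds. Section 5 treats the non-convex and mini-batch cases, and Section 6 concludes. The longer proofs are in the appendices.

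## 2 Preliminaries

We use the Euclidean norm for vectors and the operator norm for matrices. The letters $c,C$ denote positive absolute constants that may change from line to line. For a batch $\mathcal A$ of indices, $G_{\mathcal A}$ is the average of the corresponding $G_j$, and $F_{\mathcal A}$ is defined likewise. An *inner query* returns $(G_j(x),\partial G_j(x))$. An *outer query* returns $(F_i(w),\nabla F_i(w))$. The algorithm chooses both the index and the point.

**Assumption 1.** $f$ is $\mu$-strongly convex with minimizer $x^*$, and $f(0)-f(x^*)\le\Delta$.

**Assumption 2.** $\|\partial G_j\|\le B_G$, and $\partial G_j$ is $L_G$-Lipschitz.

**Assumption 3.** $\nabla F_i$ is $L_F$-Lipschitz.

**Assumption 4.** Each map $x\mapsto\partial G_j(x)^{\mathsf T}\nabla F_i(G(x))$ is $L_f$-Lipschitz.

**Assumption 5.** For all $x,w$ and independent uniform $i,j$,
$$\mathbb E\|G_j(x)-G(x)\|^2\le H_1,\qquad\mathbb E\|\partial G_j(x)^{\mathsf T}\nabla F_i(w)-\partial G(x)^{\mathsf T}\nabla F(w)\|^2\le H_2.$$

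These are the conditions of [1], which also assumes $\|\nabla F_i\|\le B_F$. That bound would make $f$ Lipschitz and contradict Assumption 1, so we impose it only in Section 5.

**Definition 1.** The class $\mathcal P$ consists of all instances with $n$ components, in any dimensions, that satisfy Assumptions 1–5 with
$$\max\{L_f,B_G^2L_F\}\le L,\qquad B_G^2L_F^2H_1+H_2\le\sigma^2.$$
A randomized algorithm *solves* $\mathcal P$ if its output satisfies $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ on every instance. We write $Q^*$ for the infimum, over such algorithms, of the worst-case expected number of queries.

Throughout, $\vartheta$ is a fixed smooth nondecreasing function that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.

## 3 An accelerated multilevel method for the convex composition problem

Each epoch has a radius $R$ and uses the parameters
$$\begin{gathered}
\nu=\frac{\sigma^2}{\mu^2R^2},\qquad m=\max\{1,\lfloor\min\{\nu,\nu^{3/2}/\kappa\}\rfloor\},\qquad J=\max\{1,\lceil\log_2(32\nu/m)\rceil\},\\
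\theta=\min\Big\{\frac1{\sqrt{2\kappa}},\frac1{900J\nu}\Big\},\qquad p=900J\nu\theta\le1.
\end{gathered} \tag{3.1}$$
All indices in this section are drawn independently and uniformly.

Given an estimate $\hat G_k$ of $G(x_k)$, draw $i,j$ and a level $t\in\{0,\dots,J\}$. Level $t\ge1$ has probability $q_t=p/(m2^t)$. Put $Y_0=\hat G_k$, and for $r\ge1$ let $Y_r$ be the average of $m2^r$ fresh inner values at $x_k$. Define
$$\hat\nabla_k=\partial G_j(x_k)^{\mathsf T}\Big[\nabla F_i(Y_0)+\frac{\nabla F_i(Y_t)-\nabla F_i(Y_{t-1})}{q_t}\Big], \tag{3.2}$$
omitting the fraction if $t=0$. Only the averages that appear are computed.

**Algorithm 1.** Start from $w=z=0$. For $s=0,\dots,\lceil\log_2(4\Gamma)\rceil-1$:

1. Set $R^2=2^{2-s}\Delta/\mu$ and compute (3.1).
2. Set $(w_0,z_0)=(w,z)$. Throughout the epoch, $x_k=(w_k+\theta z_k)/(1+\theta)$.
3. Take the snapshot $\hat G_0=G_{\mathcal D}(x_0)$ with $|\mathcal D|=m$.
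4. For $k=0,\dots,\lceil3/\theta\rceil-1$, compute (3.2), draw a fresh $j'$, and set
$$w_{k+1}=x_k-\frac{\theta^2}\mu\hat\nabla_k,\qquad z_{k+1}=(1-\theta)z_k+\theta x_k-\frac\theta\mu\hat\nabla_k,$$
$$\hat G_{k+1}=G_{j'}(x_{k+1})+(1-1/m)\big(\hat G_k-G_{j'}(x_k)\big).$$
5. Let $(w,z)$ be the last pair.

Output $\hat x=w$.

The points $x_k$ move by only $O(\theta R)$ per step. The tracker therefore stays as accurate as a batch of size $m$, and the correction only has to span the batch sizes from $m$ to about $\nu$.

### 3.1 Bounds on the estimated inner function and gradient

Write $\Phi_k=f(w_k)-f(x^*)+\frac\mu2\|z_k-x^*\|^2$, $e_k=\hat\nabla_k-\nabla f(x_k)$ and $d_k=B_GL_F(\hat G_k-G(x_k))$. Let $\bar e_k$ be the mean of $e_k$ over the draws in (3.2). The following lemmas hold on $\mathcal P$.

**Lemma 1.** $\mathbb E\Phi_{k+1}\le(1-\frac\theta2)\mathbb E\Phi_k+\frac\theta\mu\mathbb E\|\bar e_k\|^2+\frac{\theta^2}\mu\mathbb E\|e_k\|^2$.

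**Lemma 2.** If $\mathbb E\|d_k\|^2\le4\sigma^2/m$, then $\mathbb E\|\bar e_k\|^2$ and $\theta\,\mathbb E\|e_k\|^2$ are at most $\mu^2R^2/32$.

**Lemma 3.** If $\mathbb E\|d_k\|^2\le4\sigma^2/m$ and $\mathbb E\Phi_k,\mathbb E\Phi_{k+1}\le\mu R^2/2$, then $\mathbb E\|d_{k+1}\|^2\le4\sigma^2/m$.

### 3.2 Convergence and query complexity

**Theorem 1.** Let $\Gamma\ge2$ and let $n$ be arbitrary. On $\mathcal P$, Algorithm 1 achieves $\mathbb Ef(\hat x)-f(x^*)\le\mu\varepsilon/2$, and hence solves $\mathcal P$. Its expected number of queries is
$$O\big(\sqrt\kappa\log\Gamma+N\log^2(2+\kappa^2/N)\big).$$

*Proof.* Suppose an epoch starts with $\mathbb E\Phi_0\le\mu R^2/2$. This holds for the first epoch because $\Phi_0\le2\Delta$. We also have $\mathbb E\|d_0\|^2\le\sigma^2/m$. By induction, Lemmas 1–3 keep their own hypotheses true and give
$$\mathbb E\Phi_{k+1}\le(1-\theta/2)\mathbb E\Phi_k+\theta\mu R^2/16.$$
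The epoch thus ends with $\mathbb E\Phi\le(1+3e^{-3/2})\mu R^2/8\le\mu R^2/4$, as the next epoch requires. After the last epoch this is at most $\mu\varepsilon/2$.

A step costs $O(1+pJ)$ queries in expectation, so an epoch costs $O(\sqrt\kappa+\nu J^2)$. By (3.1), $J=O(\log(2+\kappa^2/\nu))$. Counting epochs backwards from $r=0$, we have $2^{-r-1}N\le\nu\le2^{-r}N$. Summing over $r$ proves the bound. ∎

## 4 Lower bound for the convex composition problem

Rescaling $x$ and $F$ leaves $\kappa,N,\Gamma$ unchanged. We may therefore take $L=\sigma=C_0$ for a large absolute constant $C_0$. Then
$$\mu=C_0/\kappa,\qquad\varepsilon=\kappa^2/N.$$
We assume $\kappa\ge C_0$, so that $\mu\le1$.

The hard objective is a sum of $\Lambda$ chains with geometrically increasing lengths $K_\ell$. The outer function conceals the next direction of chain $\ell$ until it receives an accurate inner value, which takes about $N\Lambda/K_\ell$ samples. The inner noise is renewed whenever any chain advances. Each chain then costs about $N\Lambda$ samples, and we show that these costs add.

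### 4.1 The hard instance

In this subsection $n\ge N$, and $N$, $\kappa^2/N$, $\Gamma$ exceed a large absolute constant. For a small $c$, put $\Lambda=\lfloor c\log\min\{N,\kappa^2/N\}\rfloor$. For $\ell\in[\Lambda]$, put
$$R^2=\frac{10\varepsilon}\Lambda,\qquad K_\ell=16^{\Lambda+\ell},\qquad r_\ell=\frac R{K_\ell^{3/2}},\qquad g_\ell=50\mu r_\ell K_\ell^2.$$
Since $K_\Lambda=256^\Lambda$, a small enough $c$ gives
$$g_\ell^2=\frac{25000\,C_0^2K_\ell}{\Lambda N},\qquad g_{\ell+1}=4g_\ell,\qquad\sum_\ell g_\ell\le\frac13,\qquad r_\ell\ge\Lambda^2,\qquad ng_1^2\ge180. \tag{4.1}$$

**Lemma 4.**

(a) In every dimension there is a smooth concave function $\operatorname{sm}$ with $|\operatorname{sm}(a)-\min_ka_k|\le1$ and $\|\nabla^2\operatorname{sm}\|\le2$. Its gradient is a probability vector, whose $k$-th entry vanishes when $a_k\ge\min_ja_j+1$.

(b) There are smooth functions $\delta_\ell:\mathbb R\to[-1,1]$ with $\sum_\ell g_\ell|\delta_\ell'|\le C$ and $\sum_\ell g_\ell^2|\delta_\ell''|\le C$. For every $b\in\{\pm1\}^\Lambda$, they satisfy $\delta_\ell(t)=b_\ell$ whenever $|t-\sum_jg_jb_j|\le g_1/3$.

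**Chains.** Let $\operatorname{fl}_a(t)=t\,\vartheta(|t|/a)$, applied coordinatewise. It vanishes for $|t|\le a/2$ and equals $t$ for $|t|\ge a$. For $s_\ell\in\mathbb R^{K_\ell}$ define
$$\pi_\ell(s_\ell)=\operatorname{sm}\Big(20+\frac{s_{\ell,1}}{r_\ell},\ \dots,\ 20K_\ell+\frac{s_{\ell,K_\ell}}{r_\ell},\ 20(K_\ell+1)\Big),$$
$$h_\ell=-g_\ell r_\ell\pi_\ell,\qquad\tilde h_\ell=h_\ell\circ\operatorname{fl}_{g_\ell},\qquad E_\ell=h_\ell-\tilde h_\ell,\qquad y_\ell=\pi_\ell\circ\operatorname{fl}_{r_\ell}.$$
Here $h_\ell$ is the true convex chain, and $\tilde h_\ell$ is a copy that ignores small coordinates. We call $y=(y_1,\dots,y_\Lambda)$ the *clock*.

Let $U$ be a uniformly random $d\times\sum_\ell K_\ell$ matrix with orthonormal columns $u_{\ell,k}$. Set
$$s=U^{\mathsf T}\rho(x),\qquad\rho(x)=x\big(1-\vartheta(\|x\|/(2B))\big),\qquad B=\max\{100\sqrt\varepsilon,C/\mu\}.$$
The map $\rho$ is the identity for $\|x\|\le B$. It satisfies $\|\rho\|\le2B$ and $\|\partial\rho\|\le C$, and its second derivative is $O(1/B)$.

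**Cells.** Let $P=10\Lambda$ and let $M$ be a large multiple of $P$. For $i\in[M]$ put $o_i=(i\bmod P)/P$ and
$$c_i(y)=\lfloor y+o_i\mathbf 1\rfloor\in\mathbb Z^\Lambda,\qquad\omega_i(y)=\prod_\ell\vartheta\big(2P\operatorname{dist}(y_\ell+o_i,\mathbb Z)\big).$$
The smooth weight $\omega_i$ vanishes near every point where $c_i$ changes. Each $y_\ell$ makes its factor smaller than one for at most one of the $P$ shifts. So at every $y$, at least $0.9M$ weights equal one.

We call $(c_i(y))_i$ the *pattern* of $y$. Since $\|s\|\le2B$, the number of patterns that occur is bounded independently of $M$ and $d$.

**Tables.** For each pair $(i,c)$ that occurs, draw independent uniform signs $b_{i,c,\ell}$, $\ell\in[\Lambda]$, called *bits*. Given the bits, draw independent signs $X_{i,c,j}$, $j\in[n]$, with mean $\sum_\ell g_\ell b_{i,c,\ell}$.

**Components.** With $\omega_i$ and $c_i$ evaluated at the clock of $x$, define
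$$G_j(x)=\Big(x,\ M^{-1/2}\big(\omega_iX_{i,c_i,j}\big)_{i\in[M]}\Big),\qquad S_\ell=\frac1M\sum_i\omega_i\,b_{i,c_i,\ell}\,\delta_\ell(\sqrt Mz_i),$$
$$F(x,z)=\mu\|x\|^2+\sum_\ell\big[\tilde h_\ell(s_\ell)+\vartheta(2S_\ell)E_\ell(s_\ell)\big]. \tag{4.2}$$
All outer components equal $F$. The levels share one noise of variance at most one, but the score $S_\ell$ involves only the bits of level $\ell$. Thus a successful query at one level does not expose the bits of another.

**Lemma 5.** With probability tending to one as $M\to\infty$, the instance belongs to $\mathcal P$, its minimizer satisfies $\|x^*\|\le70\sqrt\varepsilon$, and
$$\langle u_{\ell,k},x^*\rangle\ge20r_\ell(K_\ell-k)\quad\text{for all }\ell,k.$$

For $k\in[K_\ell]$, the *slab* $(\ell,k)$ is the set where $|y_\ell-20k|\le5$. An outer query *opens* this slab if it lies in it and has $S_\ell>1/4$.

In the next two lemmas the algorithm is deterministic and has a fixed query budget. The limits are uniform over such algorithms.

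**Lemma 6.** Fix the tables. With probability tending to one as $d\to\infty$, the following holds. If slab $(\ell,k)$ is never opened, then $|\langle u_{\ell,k'},\rho(\hat x)\rangle|<g_1/2$ for all $k'\ge k$.

**Lemma 7.** Fix $U$. With probability tending to one as $M\to\infty$, uniformly in $d$ and $U$, the following holds. The first query to open a slab of level $\ell$ is preceded by more than $1/(128g_\ell^2)$ inner queries whose clocks are at $\ell_\infty$-distance less than one from its clock.

### 4.2 Query complexity analysis for the convex problem

We use a standard reduction. Take an algorithm that solves $\mathcal P$, and stop it if its inner or outer count would exceed twenty times the worst-case expectation. By Markov's inequality, it still achieves
$$\|\hat x-x^*\|^2\le10\varepsilon \tag{4.3}$$
with probability at least $0.8$ on every instance of $\mathcal P$. For a random instance we may then fix its coins.

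**Theorem 2.** There is an absolute constant $C$ such that the following holds for $n\ge N\ge C$, $\kappa^2/N\ge C$ and $\Gamma\ge C$. Suppose an algorithm solves $\mathcal P$ and its expected number of outer queries has any finite bound over $\mathcal P$. Then its worst-case expected number of inner queries is
$$\Omega\big(N\log^2\min\{N,\kappa^2/N\}\big).$$

*Proof.* Apply the reduction. Choose $M$ and then $d$ so that each of Lemmas 5–7 fails with probability at most $0.01$. With positive probability, their conclusions and (4.3) all hold. Fix such an outcome. Then $\rho(\hat x)=\hat x$.

Call level $\ell$ *advanced* if its first $K_\ell/2$ slabs were all opened. At any other level, Lemmas 5 and 6 show that each direction with $K_\ell/2<k\le3K_\ell/4$ has error at least $4r_\ell K_\ell$. Such a level contributes at least $4r_\ell^2K_\ell^3=40\varepsilon/\Lambda$ to $\|\hat x-x^*\|^2$. By (4.3), at least half of the levels are advanced.

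To each opened slab attach a *box*: the open $\ell_\infty$-ball of radius one around the clock of its first opening. Boxes of level $\ell$ are at least $8$ apart in coordinate $\ell$. Hence any box meets at most one box of level $\ell$.

Discard every box that meets a box of a lower level. At level $\ell$ this discards at most $\sum_{\ell'<\ell}K_{\ell'}\le K_\ell/15$ boxes. The remaining boxes are pairwise disjoint, and each advanced level keeps at least $K_\ell/3$ of them. By Lemma 7 and (4.1), the number of inner queries is at least
$$\sum_{\ell\text{ advanced}}\frac{K_\ell}{384g_\ell^2}\ge cN\Lambda^2.\qquad∎$$

The other terms come from classical examples, which we verify for our model in Appendix C.

**Lemma 8.** If $n\ge N$ and $\kappa,\Gamma\ge C$, then $Q^*\ge c(\sqrt\kappa\log\Gamma+N)$.

**Theorem 3.** There is an absolute constant $C$ such that, for $n\ge N\ge1$ and $\kappa,\Gamma\ge C$,
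$$Q^*=\Theta\big(\sqrt\kappa\log\Gamma+N\log^2(2+\kappa^2/N)\big).$$

*Proof.* Theorem 1 gives the upper bound. If $N\le\kappa^{1/3}$, the second term is $O(\sqrt\kappa)$. If $\kappa^2/N$ is bounded, it is $O(N)$. Lemma 8 covers both cases. Otherwise $\kappa^2/N$ is large and $N\ge(\kappa^2/N)^{1/5}$, so Theorem 2 supplies the second term and Lemma 8 the first. ∎

**Corollary 1.** In the range of Theorem 3:

1. A bound $Q^*=O((N+\beta(\kappa))\log\Gamma)$ with $\beta\ge1$ holds throughout the range if and only if $\beta(\kappa)=\Omega(\kappa^2)$.
2. No bound $Q^*=O((N+\kappa^a)\log^{q}(\kappa\Gamma))$ with $a<2$ and $q<2$ holds throughout the range.

*Proof.* Sufficiency in part 1 follows from $\log^2(2+t)=O(1+t)$. For necessity, fix $\Gamma$ and take $N=\beta(\kappa)$. Theorem 3 then forces $\kappa^2/\beta(\kappa)$ to be bounded. For part 2, fix $\Gamma$ and take $N=\kappa^{\max\{a,1\}}$, so that $Q^*=\Omega(N\log^2\kappa)$. ∎

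## 5 SC-SCSG for the non-convex composition problem and its mini-batch version

We recall Algorithm 2 of [1]. The case $b=1$ is its Algorithm 1. Starting at $0$, it runs $S$ epochs of $K$ steps with step size $\eta$. An epoch starts at $\tilde x$ and draws batches $\mathcal D_1,\mathcal D_2$ of size $D$. Put $\tilde G=G_{\mathcal D_1}(\tilde x)$. Each step draws a batch $\mathcal A$ of size $A$ and $b$ independent pairs $(i,j)$, and sets
$$\hat G_k=G_{\mathcal A}(x_k)-G_{\mathcal A}(\tilde x)+\tilde G,$$
$$x_{k+1}=x_k-\frac\eta b\sum_{(i,j)}\big[\partial G_j(x_k)^{\mathsf T}\nabla F_i(\hat G_k)-\partial G_j(\tilde x)^{\mathsf T}\nabla F_i(\tilde G)\big]-\eta\,\partial G_{\mathcal D_1}(\tilde x)^{\mathsf T}\nabla F_{\mathcal D_2}(\tilde G).$$
The next epoch starts at $x_K$. The output is uniform over the $T=KS$ points at which steps begin.

We take $A,D\le n$. A batch $\mathcal A$, $\mathcal D_1$ or $\mathcal D_2$ of size less than $n$ is sampled with replacement, and one of size $n$ is all of $[n]$. Following [1], we charge only $Q=S(D+KA)$ queries. Charging for the $b$ pairs would only increase the cost.

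Let $\mathcal N$ be the class satisfying Assumptions 2–5 and $\|\nabla F_i\|\le B_F$, in which all the constants and $f(0)-\inf f$ are at most a sufficiently large absolute constant.

### 5.1 Necessary conditions on the parameters

**Lemma 9.** Let $n$ be even and $\varepsilon\le10^{-4}$. Suppose SC-SCSG achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$ on every instance of $\mathcal N$. With $\lambda=1/(S\varepsilon)$, we have:

1. $\eta\le1$ and $\eta T\ge1/\varepsilon$;
2. $D\ge\min\{1,\eta K\}\,\bar n/32$;
3. $A\ge c\min\{\bar n,\lambda^2\}$;
4. $b/\eta\ge c\min\{\bar n,\lambda^2\}$.

In the examples for parts 3 and 4, one coordinate slides down a gentle slope and carries the iterate away from the snapshot. The resulting bias or variance pushes the other coordinates off their minimizer.

### 5.2 Query complexity analysis for the non-convex problem

**Theorem 4.** Under the hypotheses of Lemma 9, for every $b\ge1$,
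$$Q\ge\frac c\varepsilon\Big(\frac{\bar n^{4/5}}{b^{1/5}}+\bar n^{2/3}\Big).$$
For $b=1$ this is $\Omega(\min\{\varepsilon^{-9/5},n^{4/5}/\varepsilon\})$.

*Proof.* Put $W=\min\{\bar n,\lambda^2\}$. Parts 1 and 2 give $\varepsilon SD\ge\bar n/(32\max\{1,\lambda\})$. Parts 1, 3 and 4 give $\varepsilon TA\ge A/\eta\ge c(W+W^2/b)$.

If $\lambda\le1$ or $\lambda^2\ge\bar n$, then $\varepsilon Q\ge c\bar n$. Otherwise
$$\varepsilon Q\ge c\big(\bar n/\lambda+\lambda^2+\lambda^4/b\big).$$
The weighted AM–GM inequality gives $\bar n/\lambda+\lambda^2\ge\bar n^{2/3}$ and $\bar n/\lambda+\lambda^4/b\ge\bar n^{4/5}b^{-1/5}$. ∎

## 6 Conclusion

For $n\ge N$, we determined the dimension-free complexity of strongly convex composition up to an absolute constant. The burn-in of [1] can be lowered from $\kappa^4$ to $\kappa^2$, and going below that costs a squared logarithm on the statistical term. In the non-convex case, no constant tuning of SC-SCSG improves its stated exponents. Our lower bounds leave open the strongly convex case with $n<N$ or with small dimensions, and SC-SCSG with other output rules.

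## A Technical tools

**Proof of Lemma 4.** (a) Consider $\min_w\{\langle w,a\rangle+\|w\|^2/4\}$ over probability vectors $w$. This function of $a$ is concave and within $1/4$ of $\min_ka_k$. Its gradient is the minimizing $w$, which is $2$-Lipschitz in $a$.

If $w_k>0$, optimality gives $a_k+w_k/2\le a_j+w_j/2$ for all $j$, so $a_k<\min_ja_j+1/2$. Convolving with a smooth probability density supported in the ball of radius $1/4$ gives $\operatorname{sm}$.

(b) Let $I_b$ be the interval of radius $g_1/3$ around $\sum_jg_jb_j$. If $\ell$ is the largest index at which $b$ and $b'$ differ, the two centers are at least $2g_\ell-2\sum_{j<\ell}g_j\ge4g_\ell/3$ apart. The intervals are then at least $2g_\ell/3$ apart.

Set $\delta_j=b_j$ on $I_b$. Interpolate between consecutive intervals with a rescaled $\vartheta$, and extend by constants at both ends. In a gap with largest differing index $\ell$, only $\delta_1,\dots,\delta_\ell$ vary. Their first and second derivatives there are $O(1/g_\ell)$ and $O(1/g_\ell^2)$. Summing the geometric series proves both bounds. ∎

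The next lemma is the usual random-rotation argument [19, 20].

**Lemma 10.** Let $U$ have $\bar K$ uniformly random orthonormal columns in $\mathbb R^d$. Maintain a set of *revealed* columns, initially empty. Call $x$ *quiet* if $|\langle u,\rho(x)\rangle|<\alpha$ for every unrevealed column $u$. Suppose that at every query with a quiet point:

- the columns to be revealed next are selected by a function of the query and the columns already revealed;
- the answer is a function of the query and the columns revealed after this selection.

Then, for a deterministic algorithm with at most $Q$ queries, all query points and the output are quiet, except with probability at most $4B^2(Q+1)\bar K/(\alpha^2(d-\bar K))$.

*Proof.* Run the algorithm against an oracle that uses these two functions at every query. Given the history of this run, each unrevealed column is uniform on the unit sphere orthogonal to the revealed ones. So $\mathbb E\langle u,\rho(x)\rangle^2\le4B^2/(d-\bar K)$. Apply Markov's inequality and a union bound. This run agrees with the real one until the first point that is not quiet. ∎

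## B Proofs of the bounds for Algorithm 1

**Proof of Lemma 1.** Averaging Assumption 4 shows that $f$ is $L$-smooth. Put $\eta=\theta^2/\mu\le1/(2L)$ and $v=(1-\theta)z_k+\theta x_k$. Then
$$f(w_{k+1})\le f(x_k)-\tfrac{3\eta}4\|\hat\nabla_k\|^2+\eta\langle e_k,\hat\nabla_k\rangle,$$
$$\tfrac\mu2\|z_{k+1}-x^*\|^2=\tfrac\mu2\|v-x^*\|^2-\theta\langle\hat\nabla_k,v-x^*\rangle+\tfrac\eta2\|\hat\nabla_k\|^2.$$
We have $\theta(v-x^*)=(1-\theta)(x_k-w_k)+\theta(x_k-x^*)$. Strong convexity therefore gives
$$-\theta\langle\nabla f(x_k),v-x^*\rangle\le(1-\theta)f(w_k)+\theta f(x^*)-f(x_k)-\tfrac{\theta\mu}2\|x_k-x^*\|^2.$$
Also $\|v-x^*\|^2\le(1-\theta)\|z_k-x^*\|^2+\theta\|x_k-x^*\|^2$ and $\langle e_k,\hat\nabla_k\rangle\le\|e_k\|^2+\frac14\|\hat\nabla_k\|^2$. Combining these,
$$\Phi_{k+1}\le(1-\theta)\Phi_k-\theta\langle e_k,v-x^*\rangle+\eta\|e_k\|^2.$$
The point $v$ is a convex combination of $w_k$ and $z_k$, so $\|v-x^*\|^2\le2\Phi_k/\mu$. The conditional mean of the middle term is thus at most $\theta\Phi_k/2+\theta\|\bar e_k\|^2/\mu$. ∎

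**Proof of Lemma 2.** The conditional mean of (3.2) telescopes to $\partial G(x_k)^{\mathsf T}\mathbb E\nabla F(Y_J)$. Hence $\|\bar e_k\|^2\le\sigma^2/(m2^J)\le\mu^2R^2/32$.

The first term of (3.2) has mean squared error at most $H_2+\mathbb E\|d_k\|^2\le5\sigma^2$. For $t\ge1$, $Y_t$ is conditionally unbiased and independent of $Y_{t-1}$. So
$$B_G^2L_F^2\,\mathbb E\|Y_t-Y_{t-1}\|^2\le\frac{9\sigma^2}{m2^t},$$
and the correction has second moment at most $9J\sigma^2/p$. Thus $\mathbb E\|e_k\|^2\le28J\sigma^2/p$. This gives $\theta\,\mathbb E\|e_k\|^2\le28\mu^2R^2/900\le\mu^2R^2/32$. ∎

**Proof of Lemma 3.** The updates give $w_{k+1}=(1-\theta)w_k+\theta z_{k+1}$, and so
$$(1+\theta)(x_{k+1}-x_k)=\theta(z_{k+1}-w_k)+\theta(z_{k+1}-z_k).$$
Each of $w_k,z_k,z_{k+1}$ is within $R$ of $x^*$ in root mean square. Hence $\mathbb E\|x_{k+1}-x_k\|^2\le16\theta^2R^2$.

Put $Z=B_GL_F(G_{j'}-G)$. Then
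$$d_{k+1}=(1-\tfrac1m)d_k+\tfrac1mZ(x_{k+1})+(1-\tfrac1m)\big(Z(x_{k+1})-Z(x_k)\big).$$
The last two terms have conditional mean zero, so
$$\mathbb E\|d_{k+1}\|^2\le(1-\tfrac1m)\frac{4\sigma^2}m+\frac{2\sigma^2}{m^2}+32(1-\tfrac1m)^2L^2\theta^2R^2.$$
The last term vanishes if $m=1$. Otherwise $m\le\nu^{3/2}/\kappa=\nu\sigma/(LR)$. Since $\theta\le1/(900\nu)$, that term is at most $2\sigma^2/m^2$. The total is at most $4\sigma^2/m$. ∎

## C Proofs for the convex lower bound

**Proof of Lemma 5.**

*Smoothness.* Lemma 4(a) gives $\|\nabla\pi_\ell\|_1\le1/r_\ell$ and $\|\nabla^2\pi_\ell\|\le2/r_\ell^2$. Also $|\operatorname{fl}_a(t)-t|\le a$, $|\operatorname{fl}_a'|\le C$ and $|\operatorname{fl}_a''|\le C/a$. The chain rule yields:

- $|E_\ell|\le g_\ell^2$ and $|y_\ell-\pi_\ell|\le1$;
- $h_\ell,\tilde h_\ell,E_\ell$ have gradients of norm $O(g_\ell)$ and Hessians of norm $O(1)$;
- $y_\ell$ has gradient $O(1/r_\ell)$ and Hessian $O(1/r_\ell^2)$.

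As a function of $y$, $\omega_i$ has gradient $O(\Lambda^{3/2})$ and Hessian $O(\Lambda^3)$. The $y_\ell$ depend on separate blocks of $s$, and $r_\ell\ge\Lambda^2$. Therefore $\omega_iX_{i,c_i,j}$ and $\omega_ib_{i,c_i,\ell}$ are smooth functions of $s$ with first and second derivatives $O(1)$. This gives $B_G,L_G\le C$ and $H_1\le1$.

Let dots denote derivatives along a unit-speed line in $(s,z)$. By Lemma 4(b),
$$\sum_\ell g_\ell|\dot S_\ell|\le\frac CM\sum_i\big(1+\sqrt M|\dot z_i|\big)\le C,\qquad\sum_\ell g_\ell^2|\ddot S_\ell|\le\frac CM\sum_i\big(1+M\dot z_i^2\big)\le C.$$
Regard the $\ell$-th summand of (4.2) as a function of $(s_\ell,g_\ell S_\ell)$. It has gradient $O(g_\ell)$ and Hessian $O(1)$. The sum therefore has first derivative $O(1)$ along the line, and second derivative at most
$$C\sum_\ell\big(\|\dot s_\ell\|^2+g_\ell^2\dot S_\ell^2+g_\ell^2|\ddot S_\ell|\big)\le C$$
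in absolute value. Composing with $U^{\mathsf T}\rho$ gives $L_F\le C$ and $\|\nabla_zF\|\le C$. The product $(\partial G_j-\partial G)^{\mathsf T}\nabla F$ involves only $\nabla_zF$, so $H_2\le C$.

*The objective.* Call $(i,c)$ bad if $\frac1n\sum_jX_{i,c,j}$ differs from $\sum_\ell g_\ell b_{i,c,\ell}$ by more than $g_1/3$. These events are independent, and each has probability at most $9/(ng_1^2)\le1/20$. By Hoeffding's inequality, with probability tending to one every pattern contains at most $0.1M$ bad pairs.

On this event, at every point $G(x)$, at least $0.8M$ of the terms in each $S_\ell$ equal one. Hence $S_\ell\ge0.6$, and $\vartheta(2S_\ell)=1$ nearby. It follows that
$$f(x)=\mu\|x\|^2+\sum_\ell h_\ell(s_\ell),\qquad\partial G_j(x)^{\mathsf T}\nabla F(G(x))=\nabla f(x),$$
so $L_f\le C$. The sum $\sum_\ell h_\ell$ is convex and $1$-Lipschitz. Composing it with $U^{\mathsf T}\rho$ creates negative curvature at most $O(1/B)\le\mu$. Hence $f$ is $\mu$-strongly convex. None of the constants $C$ depends on $C_0$, so the bounds of Definition 1 hold once $C_0$ is large.

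*The minimizer.* Drop the index $\ell$ and minimize $\mu\|s\|^2-gr\pi(s)$. At the minimizer, let $w$ be the gradient of $\operatorname{sm}$. Then $2\mu s_k=gw_k$.

If $w_k>0$, comparing entry $k$ with the last entry gives $s_k\le21rK$. So $0\le s_k\le21rK$ for all $k$, and
$$\sum_{k\le K}w_k\le42\mu rK^2/g<1.$$
Thus $w_{K+1}>0$, which forces $s_k\ge20r(K-k)$ for all $k$.

Let $s^*$ collect these minimizers. Then $\|s^*\|^2\le441\Lambda R^2=4410\varepsilon$. So $\rho$ is the identity near $Us^*$, and $x^*=Us^*$. Finally,
$$f(0)-f(x^*)\le\sum_\ell g_\ell r_\ell(20K_\ell+2)\le11000\mu\varepsilon\le\Delta.\qquad∎$$

**Locality of the chains.** Drop the index $\ell$ again. Lemma 4(a) and $g\le r$ imply two facts.

- **(L1)** If $|s_k|\le g$ and $\partial_k\pi(s)\ne0$, then $|\pi(s)-20k|\le3$. In particular $s$ lies in slab $k$.
- **(L2)** If $|s_k|,|s_{k'}|\le g$ and $k'>k$, then $\partial_{k'}\pi(s)=0$.

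Along the segment from $s$ to $\operatorname{fl}_g(s)$, only coordinates in $[-g,g]$ move, and $\pi$ changes by at most one. If $E(s)\ne0$, then (L1) applies to some $k$ at some point of this segment, so $|y(s)-20k|\le5$. This proves a third fact.

- **(L3)** $E$ vanishes on the open complement of the slabs.

**Proof of Lemma 6.** We apply Lemma 10 with $\alpha=g_1/2$. At each level, reveal the first unrevealed column $k$ when an outer query opens slab $k$.

Near a quiet point, flattening sets all unrevealed coordinates to zero. So the clock, the scores, $G_j$ and $\tilde h_\ell$ depend only on revealed columns. This verifies the condition on the selection rule and on inner answers.

It remains to consider the term $\vartheta(2S_\ell)E_\ell$. By (L2), it does not depend on the columns after $k$. For column $k$ there are three cases.

- The query opens slab $k$. Then the column is revealed.
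- The query lies outside slab $k$. Moving the unrevealed coordinates to zero preserves the clock, so by (L1) it does not change $h_\ell$. The same holds at nearby points.
- The query has $S_\ell\le1/4$. Then the term and its gradient vanish.

Lemma 10 therefore shows that the output is quiet. If slab $k$ is never opened, no column $k'\ge k$ of that level is revealed. ∎

**Proof of Lemma 7.** Fix a slab $(\ell,k)$, a time $t$, and a pattern $(c_i)$ that occurs in this slab. An inner query with clock $y'$ *touches* the pattern if $c_i(y')=c_i$ for some $i$. In that case $y'$ is at $\ell_\infty$-distance less than one from every clock with this pattern.

Put $m=\lfloor1/(128g_\ell^2)\rfloor$. Let $\mathcal E$ be the event that query $t$ is the first to open the slab, has this pattern, and is preceded by at most $m$ touching queries. We prove that $\Pr(\mathcal E)\le e^{-M/128}$. A union bound then finishes the proof, since the number of choices is bounded independently of $M$, $d$ and $U$.

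Write $b_i=b_{i,c_i,\ell}$. Condition on all other bits and on all entries $X_{i,c,j}$ with $c\ne c_i$. Modify the run in two ways:

- delete the term $\vartheta(2S_\ell)E_\ell$ when answering outer queries in this slab;
- stop before answering the $(m+1)$-st touching query.

On $\mathcal E$, the modified run poses the same $t$-th query as the real one.

In the modified run, outer answers do not depend on $(b_i)$. In the slab, the only term that contains these bits has been deleted. In another slab of level $\ell$, the clock is at least $10$ away, so different cells are used. Outside the slabs, (L3) applies.

The run therefore learns about $(b_i)$ only through at most $m$ rows $(X_{i,c_i,j})_{i\in[M]}$. Given the bits, these rows are independent and identically distributed. We may thus supply them, in order of first use, from a fixed array $Y$ of $m$ such rows. Consequently, for some function $a(Y)\in[-1,1]^M$,
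$$\Pr(\mathcal E)\le\Pr\Big(\sum_ia_i(Y)b_i>M/4\Big).$$

Let $\Pr_0$ be the law of $(b,Y)$ obtained by removing $g_\ell b_i$ from the mean of column $i$. Under $\Pr_0$, $Y$ is independent of $b$. Hoeffding's inequality bounds the probability of the last event under $\Pr_0$ by $e^{-M/32}$.

For signs with means $p_0\pm g_\ell$ and $p_0$, where $|p_0|\le1/3$, the chi-squared divergence is $g_\ell^2/(1-p_0^2)\le2g_\ell^2$. The likelihood ratio thus has second moment at most $(1+2g_\ell^2)^{mM}\le e^{M/64}$ under $\Pr_0$. By the Cauchy–Schwarz inequality,
$$\Pr(\mathcal E)\le\big(e^{M/64}e^{-M/32}\big)^{1/2}=e^{-M/128}.\qquad∎$$

**Proof of Lemma 8.** We use the normalization and the reduction of Section 4. In both examples, $G_j$ is the identity.

*The term $N$.* We may assume $N\ge100$, since otherwise the other term dominates. Put $k=\lceil16n/N\rceil\le17n/N$. In one dimension let $F_i(x)=\mu x^2/2-a_ix$. On a random $k$-subset of indices set $a_i=\pm4\mu\sqrt\varepsilon\,n/k$, with one common random sign. Elsewhere set $a_i=0$. Then $H_2\le\sigma^2$, the initial gap is $8\mu\varepsilon$, and $x^*=\pm4\sqrt\varepsilon$.

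With at most $N/100$ queries, the subset is hit with probability at most $0.17$. If it is missed, the output is independent of the sign and satisfies (4.3) for at most one sign. So (4.3) has probability at most $0.67<0.8$.

*The term $\sqrt\kappa\log\Gamma$.* Choose $q\in(0,1)$ with $(1-q)^2=2\mu q$, so that $\log(1/q)=O(\kappa^{-1/2})$. Put $\beta^2=\Delta/(q(1-q))$ and
$$H(s)=-\beta(1-q)s_1+\sum_{k<K}\psi(s_k-s_{k+1})+(1-q)\psi(s_K).$$
For $\psi(t)=t^2/2$, substitution shows that $\mu\|s\|^2+H(s)$ is minimized at $s_k^*=\beta q^k$, with initial gap $\Delta/2$. Given $Q$, for large $K$ we have
$$\sum_{k>Q}(s_k^*)^2\ge\Gamma\varepsilon q^{2Q}/5.$$
This exceeds $20\varepsilon$ when $Q\le c\sqrt\kappa\log\Gamma$.

Now take instead $\psi(0)=0$ and $\psi'(t)=\operatorname{sign}(t)\min\{(|t|-2\alpha)_+,2\beta\}$. Then $H$ is convex, Lipschitz and $4$-smooth. As $\alpha\to0$, the gradient of $\mu\|s\|^2+H(s)$ at $s^*$ tends to zero. By strong convexity, the minimizer and the gap converge to those above.

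Set $F_i(x)=\mu\|x\|^2+H(U^{\mathsf T}\rho(x))$, with $\alpha$ small and then $B$ large. As in Lemma 5, this instance lies in $\mathcal P$, and $\rho$ is the identity within distance $\sqrt{10\varepsilon}$ of $x^*$.

If $|s_k|<\alpha$ for all $k\ge k_0$, then $H$ does not depend on the coordinates after $k_0$. So Lemma 10 applies, with one column revealed per query. For large $d$, with probability at least $0.99$, the output after $Q$ queries has $|s_k|<\alpha$ for all $k>Q$. For small $\alpha$ this violates (4.3). ∎

## D Proof for the non-convex problem

**Proof of Lemma 9.** Fix signs $\xi_1,\dots,\xi_n$ with sum zero, and write $\bar\xi_{\mathcal A}$ for their average over a batch. Fix a smooth bounded odd function $\chi$ with $\chi(t)=t$ on $[-3,3]$, $0\le\chi'\le1$ and $\chi''$ bounded. Let $\psi'=\chi$ and $\psi(0)=0$. We index the iterates of the whole run by $t$.

*Part 1.* If $G_j$ is the identity and $F_i=f$, the method is gradient descent. For $\eta>1$, take $f(u)=-\sin(\omega u)/\omega$ with $\omega=2\pi\lceil\eta\rceil/\eta\in[2\pi,4\pi]$. The iterates are $u_t=\eta t$, and $|f'(u_t)|=1$. Hence $\eta\le1$.

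Next take $f(u)=p(u):=-\chi(gu)$ with $g=\min\{1,(\eta T)^{-1/2}\}$. Every iterate has derivative $-g$. Hence
$$g^2=1/(\eta T)\le\varepsilon.$$
We keep this $g$ and $p$ below.

*Part 2.* The claim is trivial if $D=n$. Otherwise let $G_j(v)=v$ and $F_i(v)=\psi(v)-\xi_iv$. The update is $v_{t+1}=(1-\eta)v_t+\eta\bar\xi_{\mathcal D_2}$, and $|v_t|\le1$. So $v_t$ is a nonnegative combination of independent centered variables of variance $1/D$, one for each epoch.

For $t\ge\lceil1/\eta\rceil$, the last $\lceil1/\eta\rceil$ steps carry total weight at least $1/2$. They meet at most $4/\min\{1,\eta K\}$ epochs. By the Cauchy–Schwarz inequality,
$$\mathbb Ev_t^2\ge\min\{1,\eta K\}/(16D).$$
By part 1 this covers at least half of the iterates, which proves part 2.

*Setup for parts 3 and 4.* Let $W=A$ in part 3 and $W=b/\eta$ in part 4. Suppose that $W<c_0\min\{\bar n,\lambda^2\}$ for a small absolute constant $c_0$. Since $W\ge1$, we get $K\ge\eta K\ge\lambda\ge2$. Part 2 then gives $D\ge\bar n/32$. Put
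$$s=100\sqrt\varepsilon,\qquad h=s\sqrt W,\qquad\delta=\eta Kg,\qquad a=h/\delta.$$
Then
$$as/g=10^4\sqrt W/\lambda\le10^4\sqrt{c_0},\qquad g\le s\le h\le1,\qquad a\le1. \tag{D.1}$$
Call a step *late* if its index within the epoch is at least $K/2$. At least a third of the steps are late.

*Part 3.* Let $\delta'=\max\{1,\delta\}$ and $\phi(u)=a\delta'(\cos(u/\delta'),\sin(u/\delta'))$. For $(u,v)\in\mathbb R^2$, take
$$G_j(u,v)=(u,v,\xi_j\phi(u)),\qquad F_i(u,v,z)=p(u)+\psi(v)-s^2\chi(v/s)\,\vartheta(10\|z\|/s).$$
The norms of $\phi,\phi',\phi''$ are at most one. So the instance lies in $\mathcal N$, and $f=p(u)+\psi(v)$.

The estimate of the last inner block is $\hat z_t=\bar\xi_{\mathcal A}(\phi(u_t)-\phi(\tilde u))+\bar\xi_{\mathcal D_1}\phi(\tilde u)$. By induction $v_t\in[0,s]$, and
$$v_{t+1}=(1-\eta)v_t+\eta\zeta_t,\qquad\zeta_t=s\,\vartheta(10\|\hat z_t\|/s).$$

The $u$-component of the gradient estimate is $p'(u_t)+O(as)$. By (D.1) the error is at most $g/2$. By induction, $u$ increases by between $\eta g/2$ and $3\eta g/2$ at each step and stays where $p'=-g$. At a late step, therefore, $u_t-\tilde u\in[\delta/4,3\delta/2]$, which gives $\|\phi(u_t)-\phi(\tilde u)\|\ge h/5$.

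Since $A<n$, the Paley–Zygmund inequality gives $|\bar\xi_{\mathcal A}|\ge1/(2\sqrt A)$ with probability at least $3/16$. By symmetry of $\bar\xi_{\mathcal A}$, at a late step $\|\hat z_t\|\ge s/10$ with probability at least $3/32$. In that case $\zeta_t=s$. Summing the recursion,
$$\frac1T\sum_{t<T}\mathbb Ev_t\ge\frac s{32}-\frac s{\eta T}\ge\frac s{64}.$$
So $\mathbb E\|\nabla f(\hat x)\|^2\ge s^2/4096>\varepsilon$, a contradiction.

*Part 4.* Let $G_j$ be the identity on $(u,v)\in\mathbb R\times\mathbb R^2$. Let $\phi(u)=h(\cos(u/\delta),\sin(u/\delta))$ and
$$F_i(u,v)=p(u)+\sum_{r=1}^2\big[\psi(v^{(r)})-\xi_i\,h\,\chi(v^{(r)}/h)\,\phi^{(r)}(u)\big].$$
Its first derivatives are $O(1)$ and its second derivatives are $O(1+a+a^2)$, so the instance lies in $\mathcal N$. Let $\beta_t$ be the average of the $b$ outer signs drawn at step $t$. By induction $\|v_t\|\le3h$, and
$$v_{t+1}=(1-\eta)v_t+\eta\beta_t\big(\phi(u_t)-\phi(\tilde u)\big)+\eta\,\bar\xi_{\mathcal D_2}\phi(\tilde u).$$

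Split $v_t=v_t'+v_t''$ according to the two forcing terms. By Minkowski's inequality, $v_t''$ has root mean square at most $h/\sqrt D\le s/100$. Since $\beta_t$ is fresh and centered,
$$\mathbb E\|v_{t+1}'\|^2=(1-\eta)^2\mathbb E\|v_t'\|^2+\frac{\eta^2}b\mathbb E\|\phi(u_t)-\phi(\tilde u)\|^2. \tag{D.2}$$
Hence $\mathbb E\|v_t'\|^2\le4\eta h^2/b=4s^2$, and $\mathbb E\|v_t\|\le3s$.

The $u$-component of the gradient estimate differs from $p'(u_t)$ by at most $a(\|v_t\|+2\|\tilde v\|)$, whose mean is at most $9as$. Fix an epoch. By (D.1) and Markov's inequality, the following both hold with probability at least $1/2$:

- the absolute displacements caused by these errors total at most $\eta Tg$ over the run;
- they total at most $\delta/4$ over this epoch.

The first bound keeps $|gu_t|\le2$, so $p'(u_t)=-g$ throughout. The second then gives $u_t-\tilde u\in[\delta/4,5\delta/4]$ at the late steps of the epoch. So $\|\phi(u_t)-\phi(\tilde u)\|\ge h/5$ there.

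The average of $\mathbb E\|\phi(u_t)-\phi(\tilde u)\|^2$ over the run is therefore at least $h^2/150$. Summing (D.2),
$$\frac1T\sum_{t<T}\mathbb E\|v_t'\|^2\ge\frac{s^2}{300}-\frac{2s^2}{\eta T}\ge\frac{s^2}{400}.$$
At the output, $v$ thus has root mean square at least $s/20-s/100=s/25$. So $\mathbb E\|\nabla f(\hat x)\|^2\ge s^2/625>\varepsilon$, a contradiction. ∎
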